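\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb,algpseudocode}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Open-Loop and Closed-Loop Charging in Strategyproof Mobile Base Station Deployment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless powered spatial crowdsourcing, a mobile base station (BS) is deployed according to the workers' reported locations and delivers a promised charging power to each of them. The power that it must radiate depends on the distances, which the workers can misreport. We ask what a strategyproof mechanism can achieve when both the location and the radiated powers are computed from the reports. We consider deterministic mechanisms, a path-loss exponent $\alpha\ge2$, and a BS at a fixed height $h$ over a convex, centrally symmetric task area of radius $R$, anywhere in which a worker may be. If the workers form two groups with equal promised power, the best approximation ratio for the radiated power is $(1+o(1))(R/h)^{\alpha}$ as $R/h\to\infty$, and ignoring all reports attains it. This holds for every fixed number of workers, and uniformly in their number when their transmission power is neglected. In the latter case, ignoring the reports is also asymptotically optimal in expectation for many small workers with i.i.d.\ locations of full support. By contrast, if the BS measures the distances exactly after deployment and refuses to charge workers whose reports disagree, the weighted centroid is strategyproof, and it is optimal for $\alpha=2$.
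\end{abstract}

\section{Introduction}

Wireless power transfer allows a spatial crowdsourcing (SC) platform to pay its workers in energy. In the framework of Jiao et al.~\cite{Jiao}, a task allocation phase fixes each worker's data rate and charging power. In the subsequent data crowdsourcing phase, the workers report their locations, and a mobile base station (BS) is deployed to collect their data and charge them. To deliver power $P_i$ over a distance $d_i$, the BS spends power proportional to $P_id_i^{\alpha}$, where $\alpha\ge2$ is the path-loss exponent. Jiao et al.\ place the BS at the coordinate-wise median of the reports in order to prevent workers from pulling it towards themselves.

As a facility location rule, the median is now well understood. Xu, Duan and Li~\cite{Xu} proved the approximation ratio $2^{(3\alpha-4)/2}$ for its weighted version. For equal weights and zero height in the plane, Chan, Lin and Wang~\cite{Chan} and Hastings~\cite{Hastings} showed that its ratio for the sum of $\alpha$-th powers of the distances is exactly $2^{\alpha-1}$. No deterministic anonymous strategyproof rule does better in that setting~\cite{Goel,Chan}. These guarantees do not depend on the size of the area.

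All of these analyses assume that a report affects a worker only through the location of the BS. However, a BS that charges a worker must also choose how much power to radiate, and for this it needs $d_i$. The framework in~\cite{Jiao} does not say where this number comes from. Suppose that it is computed from the report, and take the $50\,\mathrm{m}\times50\,\mathrm{m}$ area of~\cite{Jiao}, with height $5\,\mathrm{m}$ and $\alpha=2$. Let three or more workers stand at the center, and let one of them report a corner. The median does not move, but the BS now believes that this worker's squared distance is $1275$ instead of $25$. The worker receives $51$ times its promised power.

This raises three questions. First, can another rule for choosing the location and the radiated powers remove the incentive at a moderate cost? The design space is larger than in ordinary facility location, because the BS can trade its position against power. Second, if the cost is high, is this only a worst-case effect? Third, what changes if the BS measures the distances? We call charging \emph{open-loop} when it relies on the reports alone, and \emph{closed-loop} when it uses measured distances.

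In this paper, we study these questions for deterministic mechanisms, with the BS at height $h$ over a convex, centrally symmetric area of radius $R$. Let $N$ be the number of workers, and let $\theta\le1$ be the largest fraction of its promised power that a worker may need for data transmission.
\begin{enumerate}
\item If the workers form two groups with equal promised power and $N\theta=o(R/h)$, the best open-loop ratio is $(1+o(1))(R/h)^{\alpha}$ as $R/h\to\infty$. It is attained by staying at the center and ignoring the reports. For arbitrary promised powers, we find the best ratio up to a factor depending only on $\alpha$, provided that $N\theta$ is at most a small multiple of $R/h$.
\item Suppose that the locations are i.i.d.\ with full support and that each worker's share of the power tends to zero. Then the expected cost of ignoring the reports is asymptotically within a factor $(1+\theta)^3$ of that of any strategyproof open-loop mechanism.
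\item With one exact distance measurement per worker, taken after deployment, the weighted centroid can be made strategyproof without changing the promised powers. Its ratio is at most $2^{\alpha-2}$, so it is optimal for $\alpha=2$.
\end{enumerate}
The main tool is a geometric property of path loss. When $\theta=0$, replacing a distant worker by its inverse in the circle of radius $h$ below the BS changes neither the location of the BS nor the power radiated to that worker. Hence, workers gathered under the BS must be served as if they were far away.

The incentive to understate a channel gain is noted by Zhang, Huang and Zhang~\cite{Zhang}, who treat wireless power as a public good. Hurst and Mostofi~\cite{Hurst} design relay auctions with private channels in which the payment is wireless power. Ferraioli, Serafino and Ventre~\cite{Ferraioli} study which verification assumptions make optimal facility location truthful for the total and the maximum cost. To our knowledge, the joint choice of location and radiated power from strategic reports has not been analyzed before.

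Section~\ref{sec:model} gives the model. Sections~\ref{sec:open} and~\ref{sec:closed} treat open-loop and closed-loop charging, respectively. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} concludes with the cases that remain open.

\section{System Model: Charging Workers with Private Locations}\label{sec:model}

There are $N\ge2$ workers. The task area $\A\subset\mathbb{R}^2$ is compact, convex and symmetric about a center $o$, e.g., a rectangle or a disc. Its diameter is $2R>0$, so all of its points are within distance $R$ of $o$. Worker $i$ has a private location $x_i$, which may be any point of $\A$, and $\mathbf{x}=(x_1,\ldots,x_N)$ is the location profile. As in~\cite{Jiao}, the BS stays at a fixed height $h>0$ above a point $y\in\A$. We write
\[
d(x,y)=\sqrt{|x-y|^2+h^2},\qquad s(x,y)=d(x,y)^{\alpha},
\]
where $\alpha\ge2$. The largest possible distance is $D=\sqrt{4R^2+h^2}$.

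\subsection{Power cost model}

The task allocation phase has fixed a rate $r_i$ and a promised charging power $P_i>0$ for each worker. Let $P=\sum_iP_i$. We call $w_i=P_i/P$ the \emph{share} of worker $i$, and denote the largest share by $w_{\max}$.

Worker $i$ spends a fixed power $P_i^{\mathrm{s}}\ge0$ on sensing and the power $c_is(x_i,y)$ on transmission. In~\cite{Jiao}, $c_i=(2^{r_i/B}-1)/g$, where $B$ is the bandwidth and $g$ is the channel gain to noise ratio. If the BS radiates $T_i$ to worker $i$, it consumes $\kappa T_i$ for a hardware constant $\kappa$, and the worker receives $T_i/s(x_i,y)$.

\subsection{Utility functions}

The utility of worker $i$ is
\begin{equation}
u_i=\frac{T_i}{s(x_i,y)}-c_is(x_i,y)-P_i^{\mathrm{s}}.\label{eq:util}
\end{equation}
For $T_i=P_is(x_i,y)$, this is the utility in~\cite{Jiao}. There, a worker chooses its rate so that it makes no loss even at the largest distance. We therefore assume
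\begin{equation}
P_i\ge c_iD^{\alpha}+P_i^{\mathrm{s}},\label{eq:ir}
\end{equation}
and define
\[
\theta=\max_i\,c_iD^{\alpha}/P_i\in[0,1].
\]
The case $\theta=0$ is the idealization in which transmission power is neglected.

The platform's utility is a constant minus $\kappa C$, where $C=\sum_iT_i$. If the locations were known, the smallest value of $C$ that keeps all promises would be
\[
\OPT(\mathbf{x})=\min_{y\in\A}\sum_iP_is(x_i,y)\ge Ph^{\alpha}.
\]

\subsection{The procedure of deployment and charging}

The platform announces a mechanism, and each worker reports a point of $\A$. All mechanisms in this paper are deterministic.

\begin{defn}
(Open-loop mechanism) An open-loop mechanism maps each report profile $\mathbf{z}\in\A^N$ to a location $y\in\A$ and powers $T_1,\ldots,T_N$ such that
\begin{equation}
T_i\ge P_is(z_i,y)\quad\text{for all }i.\label{eq:feas}
\end{equation}
\end{defn}

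Thus, a truthful worker receives at least its promised power, and the BS may give it more. We assume neither anonymity nor continuity. In a \emph{closed-loop mechanism}, $y$ still depends only on the reports, but $T_i$ may also depend on the true distance $d(x_i,y)$.

\begin{defn}
(Strategyproofness and approximation ratio) A mechanism is strategyproof if, for every worker, every true location and all reports of the others, the truthful report maximizes~(\ref{eq:util}). Its ratio is $\rho=\sup_{\mathbf{x}}C(\mathbf{x})/\OPT(\mathbf{x})$, where $C(\mathbf{x})$ is the total radiated power under truthful reports.
\end{defn}

\section{Mobile BS Deployment with Open-Loop Charging}\label{sec:open}

We begin with two simple mechanisms. The FIX mechanism ignores the reports and sets $y=o$ and $T_i=P_i(R^2+h^2)^{\alpha/2}$. The DIC mechanism places the BS above the report of a fixed worker $k$ with $w_k=w_{\max}$. It sets $T_k=P_kh^{\alpha}$, and $T_i=P_iD^{\alpha}$ for $i\ne k$.

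\begin{prop}\label{prop:upper}
FIX and DIC are strategyproof open-loop mechanisms, with
\begin{align*}
\rho_{\mathrm{FIX}}&=(1+R^2/h^2)^{\alpha/2},\\
\rho_{\mathrm{DIC}}&=w_{\max}+(1-w_{\max})(D/h)^{\alpha}.
\end{align*}
\end{prop}
\begin{IEEEproof}
Both satisfy~(\ref{eq:feas}). The only report that has any effect is that of worker $k$ in DIC. Its radiated power is fixed, and the truth minimizes its distance. In both mechanisms $C$ is constant, and the minimum $Ph^{\alpha}$ of $\OPT$ is attained when all workers coincide.
\end{IEEEproof}

Our lower bounds use strategyproofness only through the next lemma. Its first inequality is a multiplicative form of the usual two-point monotonicity condition~\cite{Rochet}, with an error due to the transmission power. We write $t_+=\max(t,0)$.

\begin{lem}\label{lem:ic}
Consider a strategyproof open-loop mechanism and fix all reports except that of worker $i$. Let the reports $a$ and $b$ lead to the locations $v$ and $v'$, and to the powers $T$ and $T'$ for this worker. Put $G(u)=s(b,u)/s(a,u)$ and
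\begin{align*}
\epsilon_a&=\theta D^{-\alpha}\big(s(a,v')-s(a,v)\big)_+,\\
\epsilon_b&=\theta D^{-\alpha}\big(s(b,v)-s(b,v')\big)_+.
\end{align*}
Then
\begin{align}
G(v')&\le(1+\epsilon_a)(1+\epsilon_b)\,G(v),\label{eq:mono}\\
T'&\ge\frac{P_i\,s(b,v')}{(1+\epsilon_b)\,G(v)},\label{eq:rent}\\
\epsilon_a,\epsilon_b&\le\theta\min\{1,\ \alpha|v-v'|/D\}.\label{eq:eps}
\end{align}
\end{lem}
\begin{IEEEproof}
A worker at $b$ does not gain by reporting $a$, so
\[
\frac{T}{s(b,v)}\le\frac{T'}{s(b,v')}+c_i\big(s(b,v)-s(b,v')\big).
\]
By~(\ref{eq:feas}), $c_i\le\theta D^{-\alpha}P_i\le\theta D^{-\alpha}T'/s(b,v')$. This gives the first inequality below, and the second is symmetric:
\[
\frac{T}{s(b,v)}\le\frac{(1+\epsilon_b)T'}{s(b,v')},\qquad
\frac{T'}{s(a,v')}\le\frac{(1+\epsilon_a)T}{s(a,v)}.
\]
Their product gives~(\ref{eq:mono}). The first one and $T\ge P_is(a,v)$ give~(\ref{eq:rent}). Finally, $0<s\le D^{\alpha}$, and $s(x,\cdot)$ is Lipschitz on $\A$ with constant $\alpha D^{\alpha-1}$. This gives~(\ref{eq:eps}).
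\end{IEEEproof}

\subsection{Worst-case performance}

In this subsection, we fix a strategyproof open-loop mechanism and let
\[
\delta=3000\,N\theta h/D.
\]
We have not optimized the constant. Except in the statements of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, we measure lengths in units of $h$, so that $h=1$. This changes neither $\theta$, $\delta$ nor any ratio. The origin is a point of $\A$, which will be chosen as a location of the BS.

\begin{defn}
(Fold) The fold of $a\in\A$ is $a^*=a/|a|^2$ if $|a|\ge2$, and $a^*=a$ otherwise. The fold of a profile is $\mathbf{x}^*=(x_1^*,\ldots,x_N^*)$.
\end{defn}

By convexity, $a^*\in\A$. For $A=|a|\ge2$ and any $u$, expanding the squares gives
\begin{align*}
A^2d(a^*,u)^2&=A^2+1-2a\cdot u+A^2|u|^2\\
&=d(a,u)^2+(A^2-1)|u|^2.
\end{align*}
Let $\gamma_a(u)=\sqrt{A^2-1}\,|u|/d(a,u)$. For $b=a^*$, the function in Lemma~\ref{lem:ic} becomes
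\begin{equation}
G(u)=A^{-\alpha}\big(1+\gamma_a(u)^2\big)^{\alpha/2}.\label{eq:G}
\end{equation}
Its unique minimizer is the origin. If $\theta=0$ and $v=0$, then~(\ref{eq:mono}) forces $v'=0$, and strategyproofness then forces $T'=T$. In the language of implementation theory, the fold is a monotonic transformation of the worker's preference in the sense of Maskin~\cite{Maskin}.

For $\theta>0$ the BS may move, and we use $\gamma_a$ to control how far. We need two comparisons:
\begin{align}
|u|\le1\ &\Longrightarrow\ \gamma_a(u)\le2|u|,\label{eq:c1}\\
\gamma_a(u)\le6/5\ &\Longrightarrow\ |u|\le5\gamma_a(u).\label{eq:c2}
\end{align}
The first follows from $d(a,u)\ge A-1\ge A/2$. For the second, write $\gamma=\gamma_a(u)$. Since $d(a,u)\le\sqrt{A^2+1}+|u|$ and $A\ge2$,
\[
|u|\le\gamma\sqrt{5/3}+\gamma|u|/\sqrt3\le1.3\gamma+0.7|u|.
\]

\begin{lem}\label{lem:step}
Let $\theta/D\le1/100$ and $|a|\ge2$. With the other reports fixed, let a worker's reports $a$ and $a^*$ lead to the locations $v$ and $v'$. If $\gamma_a(v)\le1/5$, then
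\[
\gamma_a(v')\le\gamma_a(v)+50\,\theta/D.
\]
\end{lem}
\begin{IEEEproof}
Write $\gamma=\gamma_a(v)$, $\gamma'=\gamma_a(v')$ and $b=a^*$. We first exclude a large move. By~(\ref{eq:c2}), $|v|\le1$. Since $|b|\le1/2$, we have $d(b,v)^2\le13/4$. Using $d(b,v)\le D$, $\alpha\ge2$ and $D\ge1$, we obtain
\[
\epsilon_b\le\theta\,d(b,v)^2/D^2\le0.04.
\]
Also, $\epsilon_a\le1$. As $2/\alpha\le1$, (\ref{eq:mono}) and~(\ref{eq:G}) give
\[
1+\gamma'^2\le2\cdot1.04\cdot(1+\gamma^2)<2.2.
\]
Hence $\gamma'<6/5$, and~(\ref{eq:c2}) yields $|v-v'|\le5(\gamma+\gamma')$. We now use~(\ref{eq:mono}) again, this time with the Lipschitz bound in~(\ref{eq:eps}):
\[
\ln\frac{1+\gamma'^2}{1+\gamma^2}\le\frac{2}{\alpha}(\epsilon_a+\epsilon_b)\le\frac{20\,\theta}{D}(\gamma+\gamma').
\]
If $\gamma'\le\gamma$, there is nothing to prove. Otherwise, the left side is at least $(\gamma'^2-\gamma^2)/(1+\gamma'^2)\ge\frac25(\gamma'^2-\gamma^2)$. Dividing by $\gamma+\gamma'$ proves the claim.
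\end{IEEEproof}

\begin{prop}\label{prop:fold}
Let $\delta\le1$. Let $\mathbf{x}$ be a profile in which the workers form two groups, each located at a single point. Take the location of the BS at $\mathbf{x}$ as the origin. Then, at the profile $\mathbf{x}^*$, every worker $i$ with $|x_i|\ge2$ has
\[
T_i\ge e^{-\alpha\delta^2}P_i|x_i|^{\alpha}.
\]
\end{prop}
\begin{IEEEproof}
Fix such a worker $i$. Let $a=x_i$, and let $\tilde a$ be the location of the other group. We pass from $\mathbf{x}$ to $\mathbf{x}^*$ by folding one report at a time. The other group goes first, then the group of $i$, and worker $i$ is last. This order depends on $i$, but the final profile does not.

Let $\tau=50N\theta/D=\delta/60$, and note that $\theta/D\le\delta/6000$. If $|\tilde a|<2$, the first stage changes nothing. Otherwise, $\gamma_{\tilde a}$ is initially zero at the location of the BS, and induction with Lemma~\ref{lem:step} keeps it at most $\tau$. In both cases, by~(\ref{eq:c2}), the BS ends the first stage within distance $5\tau\le1$ of the origin.

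By~(\ref{eq:c1}), $\gamma_a$ is at most $10\tau$ at the start of the second stage. Since $11\tau\le\delta/5\le1/5$, induction with Lemma~\ref{lem:step} keeps it at most $11\tau$ throughout this stage.

Let $v$ and $v'$ be the locations just before and after the report of $i$ is folded. We have $\gamma_a(v)\le\delta/5$ and, by~(\ref{eq:c2}), $|v-v'|\le2\delta$. Thus $\epsilon_b\le\alpha\delta^2/3000$ for $b=a^*$. Since $s(b,v')\ge1$, (\ref{eq:rent}) and~(\ref{eq:G}) give
\[
T_i\ge\frac{P_i|a|^{\alpha}}{(1+\alpha\delta^2/3000)(1+\delta^2/25)^{\alpha/2}},
\]
and the denominator is at most $e^{\alpha\delta^2}$.
\end{IEEEproof}

Let $\omega\le1/2$ be the largest number such that the workers can be split into two groups, each with total share at least $\omega$. If we add the workers one by one to the currently lighter group, the two totals never differ by more than $w_{\max}$. Hence,
\begin{equation}
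2\omega\ge1-w_{\max}.\label{eq:omega}
\end{equation}

\begin{thm}\label{thm:main}
If $R\ge2h$ and $\delta\le1$, every strategyproof open-loop mechanism has
\[
\rho\ge2\omega\,e^{-\alpha\delta^2}\,(R/h-2)^{\alpha}.
\]
\end{thm}
\begin{IEEEproof}
Split the workers into two groups of share at least $\omega$, and place them at points $a_1,a_2\in\A$ with $|a_1-a_2|=2R$. Take the resulting location of the BS as the origin. Let $A_k=|a_k|$, labeled so that $A_1\le A_2$. Then $A_1+A_2\ge2R$ and $A_2\ge R\ge2$. We compare $C$ and $\OPT$ at the folded profile. Put $\lambda=2\omega e^{-\alpha\delta^2}$.

\emph{Case 1: $A_1\ge2$.} Let $Q=(A_1^2+A_2^2)/2$. Proposition~\ref{prop:fold} and convexity give
\[
C\ge\lambda P\,(A_1^{\alpha}+A_2^{\alpha})/2\ge\lambda PQ^{\alpha/2}.
\]
Both folded points are within $1/A_1$ of the origin, so $\OPT\le P(1+A_1^{-2})^{\alpha/2}$. It suffices to show that
\[
Q\ge(R-2)^2(1+A_1^{-2}).
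\]
If $A_1\ge R/2$, the right side is at most $(R-2)^2+4\le R^2\le Q$. If $A_1<R/2$, then $A_2\ge2R-A_1$ gives $Q\ge R^2+(R-A_1)^2\ge5R^2/4$, while $1+A_1^{-2}\le5/4$.

\emph{Case 2: $A_1<2$.} Now $A_2>2R-2$. Proposition~\ref{prop:fold}, applied to the second group, gives
\[
C\ge\lambda PA_2^{\alpha}/2\ge\lambda P\,(A_2/\sqrt2)^{\alpha}.
\]
Let $m=1+1/(2A_2)$. Then $|a_1^*-a_2^*|\le2m$. Placing the BS at the midpoint shows that
\[
\OPT\le P(1+m^2)^{\alpha/2}\le P(\sqrt2\,m)^{\alpha}.
\]
Hence $C/\OPT\ge\lambda(A_2/(2m))^{\alpha}$. Finally, $A_2/(2m)\ge A_2/2-1/4\ge R-2$.
\end{IEEEproof}

\begin{cor}\label{cor:main}
Fix $\alpha$, and let $\rho^*$ be the infimum of the ratios of strategyproof open-loop mechanisms.
\begin{enumerate}
\item If $\omega=1/2$, $R/h\to\infty$ and $N\theta=o(R/h)$, then both $\rho^*$ and $\rho_{\mathrm{FIX}}$ are $(1+o(1))(R/h)^{\alpha}$.
\item For arbitrary shares, if $\delta\le1$, then
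\[
\rho^*=\Theta\big(1+(1-w_{\max})(R/h)^{\alpha}\big),
\]
with constants that depend only on $\alpha$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
In the first case $\delta\to0$, so Theorem~\ref{thm:main} matches FIX. In the second, DIC gives the upper bound. For $R\ge4$, the lower bound follows from Theorem~\ref{thm:main}, (\ref{eq:omega}), $R-2\ge R/2$ and $\rho^*\ge1$. For $R<4$, the bound $\rho^*\ge1$ suffices.
\end{IEEEproof}

Since $\theta\le1$, the condition $N\theta=o(R/h)$ holds for every fixed $N$. When $\theta=0$, neither part restricts $N$.

\subsection{Average-case performance with many workers}

The folded profile depends on the mechanism, so one might hope to do better on typical profiles. We now show that, with many workers, the saving over FIX is at most a factor $(1+\theta)^3$ asymptotically. The proof combines Lemma~\ref{lem:ic} with the principle that few members of a large population can influence a common decision~\cite{Mailath,AlNajjar}.

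\begin{thm}\label{thm:large}
Fix $\A$, $h$, $\alpha$ and $\bar\theta\in[0,1]$. Consider a sequence of instances with $w_{\max}\to0$ and $\theta\le\bar\theta$, each with a strategyproof open-loop mechanism.
\begin{enumerate}
\item Let the locations be i.i.d.\ from a fixed distribution $\mu$ on $\A$ whose support contains two points at distance $2R$. If the mechanisms are measurable, then
\[
\liminf\frac{\E[C]}{P}\ge\frac{(R^2+h^2)^{\alpha/2}}{(1+\bar\theta)^3}.
\]
\item In the worst case, $\liminf\rho\ge(1+\bar\theta)^{-3}\rho_{\mathrm{FIX}}$.
\end{enumerate}
For $\bar\theta=0$, FIX attains both bounds.
\end{thm}
\begin{IEEEproof}
Let $F=\ln s$ and $\ell=\ln(1+\bar\theta)$. Let $Y$ and $T_i$ be the location and the powers at the random profile $\mathbf{x}$. Denote the two points in the hypothesis by $p^+$ and $p^-$, and fix $0<\eta<R$.

Choose one of the two points. Let $q$ be the density, with respect to $\mu$, of $\mu$ conditioned on the disc of radius $\eta$ about it. This density is bounded. Draw $z_i$ from the conditioned distribution, independently of $\mathbf{x}$, and let $Y_i$ be the location when $x_i$ is replaced by $z_i$. Define
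\[
J_i=F(z_i,Y)-F(x_i,Y)-F(z_i,Y_i)+F(x_i,Y_i).
\]
Apply Lemma~\ref{lem:ic} with $a=z_i$, $b=x_i$, $v=Y_i$ and $v'=Y$. Since $J_i=\ln G(Y_i)-\ln G(Y)$, we obtain
\begin{equation}
J_i\ge-2\ell,\qquad\ln\frac{T_i}{P_i}\ge F(z_i,Y)-J_i-\ell.\label{eq:J}
\end{equation}

We next show that $J_i$ vanishes on average. Let
\begin{align*}
f(y)&=\textstyle\int F(x,y)\,\mathrm{d}\mu(x),\\
f_q(y)&=\textstyle\int q(x)F(x,y)\,\mathrm{d}\mu(x),\\
\Phi(x,y)&=f_q(y)-F(x,y)-q(x)F(x,y)+q(x)f(y).
\end{align*}
The point $z_i$ is independent of $Y$, and $x_i$ is independent of $Y_i$. Moreover, $\E[\psi(z_i,Y_i)]=\E[q(x_i)\psi(x_i,Y)]$ for every bounded measurable $\psi$. Comparing the four terms gives $\E[J_i]=\E[\Phi(x_i,Y)]$.

For each fixed $y$, we have $\int\Phi(x,y)\,\mathrm{d}\mu(x)=0$. Thus, $\sum_iw_i\Phi(x_i,y)$ has mean zero and variance at most $w_{\max}\sup\Phi^2$, which tends to zero. This sum is also Lipschitz in $y$, with a constant that does not depend on the instance or the profile. Approximating $\A$ by finite nets gives
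\begin{equation}
\Big|\sum_iw_i\E[J_i]\Big|\le\E\sup_{y\in\A}\Big|\sum_iw_i\Phi(x_i,y)\Big|\to0.\label{eq:lln}
\end{equation}

Carry out this construction for both $p^+$ and $p^-$, obtaining $z_i^{\pm}$ and $J_i^{\pm}$. Since $|z_i^+-z_i^-|\ge2R-2\eta$, one of these points is at horizontal distance at least $R-\eta$ from $Y$. By the first inequality in~(\ref{eq:J}), each of $J_i^+$ and $J_i^-$ is at most $J_i^++J_i^-+2\ell$. The second inequality then gives
\[
\ln\frac{T_i}{P_i}\ge\frac{\alpha}{2}\ln\big((R-\eta)^2+h^2\big)-J_i^+-J_i^--3\ell.
\]
Now $\E[C]/P=\sum_iw_i\E[T_i/P_i]$. Jensen's inequality and~(\ref{eq:lln}) prove the first claim with $R-\eta$ in place of $R$, and we let $\eta\to0$.

For the second claim, let $\mu$ put mass $1-\varepsilon$ at $o$ and mass $\varepsilon/2$ at each end of a diameter. Its support is finite, so no measurability assumption is needed. We have
\[
\E[C]\le\rho\,\E[\OPT]\le\rho P(h^{\alpha}+\varepsilon D^{\alpha}).
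\]
Apply the first claim and let $\varepsilon\to0$.
\end{IEEEproof}

\section{Mobile BS Deployment with Closed-Loop Charging}\label{sec:closed}

We now assume that the BS, once deployed, measures each true distance exactly and does not move again. Workers cannot falsify the measurement. This is the information needed to deliver exactly $P_i$ whatever the report, as the model in~\cite{Jiao} requires. It also lets the BS compare the measured distance with the reported one.

Such a check does not reveal the worker's direction, so some lies pass it. Nevertheless, it makes the weighted centroid strategyproof. We call the resulting rule, shown in Algorithm~\ref{alg:cen}, the CEN mechanism.

\begin{algorithm}[tbh]
\small
\begin{algorithmic}[1]
\Require Reports $z_1,\ldots,z_N$ and promised powers $P_1,\ldots,P_N$.
\Ensure Location $y$ and radiated powers $T_1,\ldots,T_N$.
\State Deploy the BS at $y\gets\sum_iw_iz_i$.
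\For{$i=1,\ldots,N$}
\State Measure $d(x_i,y)$.
\If{$d(x_i,y)=d(z_i,y)$}
\State $T_i\gets P_is(x_i,y)$
\Else
\State $T_i\gets0$
\EndIf
\EndFor
\end{algorithmic}
\caption{CEN mechanism}\label{alg:cen}
\end{algorithm}

To bound its ratio, we use the norm of the centering operator, as Chan et al.~\cite{Chan} do for the centroid part of a randomized mechanism. The sharp constant is known.

\begin{thm}\label{thm:fr}
(Franchetti~\cite{Franchetti}; see~\cite[Sec.~1]{Shargorodsky}) For $\alpha\ge2$, every bounded real random variable $\xi$ satisfies $\E|\xi-\E\xi|^{\alpha}\le K_{\alpha}\E|\xi|^{\alpha}$, where $K_\alpha$ is the maximum over $t\in[0,1]$ of
\[
\big(t^{\alpha-1}+(1-t)^{\alpha-1}\big)\big(t^{\frac{1}{\alpha-1}}+(1-t)^{\frac{1}{\alpha-1}}\big)^{\alpha-1}.
\]
Moreover, $K_{\alpha}\le2^{\alpha-2}$, $K_2=1$, $K_3=(17+7\sqrt7)/27$ and $K_4=1+2/\sqrt3$.
\end{thm}

\begin{prop}\label{prop:cen}
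For all shares and all $\theta\in[0,1]$, CEN is strategyproof, delivers exactly $P_i$ to each truthful worker $i$, and has $\rho\le K_{\alpha}$.
\end{prop}
\begin{IEEEproof}
A truthful worker passes the check and receives $P_i$, so its utility is nonnegative by~(\ref{eq:ir}). A worker that fails the check has utility at most zero, even if it then abandons its task. It remains to show that a lie which passes the check cannot bring the BS closer.

Fix worker $i$, and take the weighted centroid of the other reports as the origin. A report $z$ places the BS at $w_iz$, so the truth gives the horizontal distance $(1-w_i)|x_i|$. If $z$ passes the check, then $|x_i-w_iz|=(1-w_i)|z|$, and hence
\[
|x_i|\le|x_i-w_iz|+w_i|z|=|z|.
\]
The horizontal distance after the lie is therefore $(1-w_i)|z|\ge(1-w_i)|x_i|$.

For the ratio, let $y_{\mathrm{opt}}$ be an optimal location. Choose an index $I$ with probabilities $w_i$ and an independent uniform sign $\sigma$. Let $\xi=(x_I-y_{\mathrm{opt}},\sigma h)\in\mathbb{R}^3$. Then
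\[
\E|\xi|^{\alpha}=\OPT/P,\qquad\E|\xi-\E\xi|^{\alpha}=C/P.
\]
Apply Theorem~\ref{thm:fr} to $n\cdot\xi$ and average over unit vectors $n\in\mathbb{R}^3$. The average of $|n\cdot u|^{\alpha}$ is a fixed positive multiple of $|u|^{\alpha}$, so $C\le K_{\alpha}\OPT$.
\end{IEEEproof}

If the BS may deliver more than it promised, the measurement also allows reimbursement, as in the mechanisms with verification of Nisan and Ronen~\cite{Nisan}. The BS goes to the optimal location for the reports and delivers $P_i+c_is(x_i,y)$. Each worker's utility is then independent of its report, and the ratio is at most $1+\theta$. Thus, the best closed-loop ratio is at most $\min\{K_{\alpha},1+\theta\}\le2$, whatever the size of the area.

\section{Numerical results and discussions}\label{sec:num}

The numbers in this section are evaluations of the formulas above. We use the parameters of~\cite{Jiao}: $N=50$, $h=5\,\mathrm{m}$, $\alpha=2$, $B=60\,\mathrm{MHz}$, $g=90\,\mathrm{dB}$ and $P_i^{\mathrm{s}}\ge10^{-4}r_i$. We take equal shares and rates $r_i\le B$. Then $c_i\le r_i/(Bg)$, and~(\ref{eq:ir}) gives $\theta\le D^2/(6\times10^{12})$, with $D$ in meters. For the square of side $50\,\mathrm{m}$, this is below $10^{-9}$. For all squares in Table~\ref{tab}, $\delta<10^{-4}$.

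\begin{table}[tbh]
\caption{Approximation ratios on a square task area}\label{tab}
\centering
\begin{tabular}{cccc}
\hline
Side (m) & Open-loop lower bound & FIX & CEN\\
\hline
50 & 25.7 & 51 & 1\\
200 & 690.8 & 801 & 1\\
500 & 4721.1 & 5001 & 1\\
\hline
\end{tabular}
\end{table}

Already on the smallest square, every strategyproof open-loop mechanism spends more than $25$ times the optimal power on some profile. On the largest, no such mechanism improves the worst-case ratio of FIX by as much as $6\%$.

The loss is smaller on average, but it persists. For many workers distributed uniformly on the $50\,\mathrm{m}$ square, $\E[\OPT]/P$ tends to $50^2/6+25\approx441.7$. Theorem~\ref{thm:large} gives a limiting open-loop lower bound of essentially $1275$, which is about $2.9$ times as much. With closed-loop charging and $\alpha=2,3,4$, the ratio of CEN is at most $1$, $1.32$ and $2.16$, respectively. The corresponding values of the median's ratio $2^{\alpha-1}$ are $2$, $4$ and $8$.

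\section{Conclusion}\label{sec:conc}

We have shown that the cost of strategyproof deployment depends on how the BS learns the distances used for charging. With reports alone, balanced shares and $N\theta=o(R/h)$, ignoring the reports is asymptotically optimal among deterministic mechanisms, at a ratio of about $(R/h)^{\alpha}$. With exact measurements and a consistency check, the centroid is strategyproof, and it is optimal under free-space path loss.

Some cases remain open. For $\theta>0$, Theorem~\ref{thm:main} covers $N\le D/(3000\,\theta h)$, and Theorem~\ref{thm:large} covers the limit of many small workers up to a factor $(1+\theta)^3$. We have not determined the ratio between these regimes. Our lower bounds do not cover mechanisms that are strategyproof only in expectation. The analysis of CEN does not cover noisy measurements, and for $\alpha>2$ we do not know whether CEN is the best mechanism that delivers exactly the promised powers.

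\end{document}
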